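# Which Calibrations of the Adaptive Learning Rate Make ADAM Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong, Liang and Bi (2019) proposed to improve Adam by passing its second-order momentum through an activation function, and left the choice of that function open. We determine how far this idea can go. We allow the adaptive learning rate (A-LR) to be any positive continuous function $a(m,v)$ of the two momenta that is nonincreasing in $v$. For fixed $\beta_1,\beta_2$, the method converges on all smooth finite sums with a given gradient bound, under all independent unbiased sampling schemes, if and only if on reachable states

$$a(m,v)=\alpha_0-\alpha_1(v-\lambda m^2),\qquad \lambda=\frac{(1-\beta_2)(1+\beta_1+\beta_1^2)}{(1-\beta_1)(1-\beta_1\beta_2)}.$$

Thus no nonconstant function of $v$ alone works, but one adaptive family does, and it attains a dimension-free $O(1/\sqrt T)$ rate. For nonlinear activation functions we find the sharp order of the remaining error in squared gradient norm. The softplus method Sadam leaves $\Omega((1-\beta_2)^2)$. Applying a smooth activation to $v-\lambda m^2$ leaves $\Theta((1-\beta_2)^4)$, and no further correction that is small in $C^3$ improves this exponent.

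## 1 Introduction

Training a model usually means minimizing a finite sum $f=\frac1n\sum_{i=1}^n f_i$ of nonconvex losses on $\mathbb R^d$. Adam (Kingma and Ba, 2015) does this with two moving averages of the stochastic gradients $g_t$. Several adaptive gradient methods (AGMs) keep these averages and change only the A-LR. They have the form

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
x_{t+1}&=x_t-\eta_t\,a(m_t,v_t)\odot m_t,
\end{aligned}\tag{1}
$$

where $m_0=v_0=0$, $\eta_t$ is the base learning rate (B-LR), and $a$ acts on each coordinate. Adam uses $a=1/(\sqrt v+\epsilon)$. SGD with momentum (S-Momentum) uses a constant.

Tong, Liang and Bi (2019) introduced Sadam, with $a=1/\mathrm{softplus}(\sqrt v)$ and $\mathrm{softplus}(s)=\beta^{-1}\log(1+e^{\beta s})$. They state $O(1/\sqrt T)$ rates for Adam and Sadam, suggest that their argument extends to other bounded A-LRs, and propose designing further activation functions. Their proofs assume $v_t\ge v_{t-1}$. This holds for their variant SAMSGrad, which stores a running maximum, but it does not hold for (1).

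Adam's own rule is known to fail. Reddi et al. (2018) gave the first counterexamples, and Savarese et al. (2019) treated every $\epsilon$. Heilman and Mohanty (2026) gave a counterexample with two i.i.d. slopes. Dereich et al. (2025) showed that, on a quadratic with two-point data, Adam finds the minimizer exactly when the data are symmetric. For strongly convex problems with large batches and bounded iterates, they bound the limiting distance by $O(1-\beta_2)$, which gives $O((1-\beta_2)^2)$ in squared gradient norm.

One remedy is to take $\beta_2$ close to one (Défossez et al., 2022; Zhang et al., 2022). Another is to change the recursion by a running maximum or a delay, as in AMSGrad (Reddi et al., 2018), AdaShift (Zhou et al., 2019), Delayed Adam (Savarese et al., 2019) and ADOPT (Taniguchi et al., 2024). These results do not say whether a better function $a$ would suffice. We know of no earlier nonconstant $a$ for which (1) converges on all problems with $\beta_1>0$ and $\beta_2$ fixed.

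This paper makes four contributions.

- We classify all convergent calibrations under independent sampling. They are the affine functions of $v-\lambda m^2$ (Theorem 1).
- We show how the answer depends on sampling. The convergent calibrations span one dimension under history-dependent sampling and two under independent sampling. Under uniform sampling, the analytic ones span three dimensions for almost every $(\beta_1,\beta_2)$ (Theorem 3).
- We prove a dimension-free convergence bound for every smooth nonincreasing function of $v-\lambda m^2$. Its residual term is $O((1-\beta_2)^4)$ and vanishes for affine functions (Theorem 4).
- We prove a matching lower bound for all smooth calibrations with a given curvature in $v$ (Theorem 6).

## 2 Preliminary

**Notation.** Products and powers of vectors are element-wise, and $\|\cdot\|$ is the Euclidean norm. We write $b=\beta_1$, $c=\beta_2$, $\theta=1-\beta_2$, and assume $0<b<1$ and $b^2<c<1$. As in Tong et al. (2019), bias correction is omitted. The momentum weights are $p_k=(1-b)b^k$ and $q_k=\theta c^k$. Define

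$$\lambda=\frac{\sum_{k\ge0} p_kq_k}{\sum_{k\ge0} p_k^3}=\frac{\theta(1-b^3)}{(1-b)^2(1-bc)}\le\frac{3\theta}{(1-b)^2},\qquad w=v-\lambda m^2 .\tag{2}$$

If a coordinate received the gradient $y_k$ exactly $k$ steps ago, its state is

$$\pi(y)=\sum_k(p_ky_k,\;q_ky_k^2).$$

The *reachable set* $\mathcal R$ is the closure of the set of these points over finite sequences in $[-G,G]$. It lies in $\mathcal Q=[-G,G]\times[0,G^2]$.

**Assumption 1.** The constants $L,G>0$ are fixed, and $\Delta=f(x_1)-\inf f$ is finite.

1. **L-smoothness.** Every $\nabla f_i$ is $L$-Lipschitz.
2. **Gradient bounded.** $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.
3. **Independent sampling.** $g_t=\nabla F_t(x_t)$, where $F_1,F_2,\dots$ are independent random convex combinations of the $f_i$, and $E F_t=f$.

The law of $F_t$ may vary with $t$, as it does under a batch-size schedule. *Uniform sampling* is the special case $F_t=f_{i_t}$ with i.i.d. uniform indices.

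**Optimization Terminology.** A *calibration* is a continuous function $a:\mathcal Q\to(0,\infty)$ that is nonincreasing in $v$. Its A-LR is therefore bounded: $0<\mu_l\le a\le\mu_u$. Its *update map* is $U(m,v)=m\,a(m,v)$. Its *floor* is

$$\Phi(a)=\sup\ \limsup_{T\to\infty}\ \min_{t\le T}E\|\nabla f(x_t)\|^2,\qquad \eta_t=1/\sqrt T,$$

where the supremum is over all problems satisfying Assumption 1, in all dimensions. We call $a$ *convergent* if $\Phi(a)=0$.

## 3 A Classification of Calibrated Adam

All proofs are in the Appendix.

### 3.1 Only one adaptive family converges

**Theorem 1 [Classification].** For a calibration $a$, the following are equivalent.

1. $a$ is convergent.
2. On every problem satisfying Assumption 1, the B-LR $1/\sqrt T$ gives $\frac1T\sum_{t\le T}E\|\nabla f(x_t)\|^2=O(1/\sqrt T)$.
3. $a(m,v)=\alpha_0-\alpha_1(v-\lambda m^2)$ on $\mathcal R$, for some $\alpha_0>0$ and $\alpha_1\ge0$.

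If (3) fails, there are a one-dimensional convex problem and a number $\mu\ne0$ with the following property. For every nonincreasing B-LR sequence in $(0,1]$, with probability at least $1/2$, $f'(x_t)=\mu$ for all $t$.

Every choice with $0\le\alpha_1<\alpha_0/G^2$ is a calibration. The set $\mathcal R$ has interior, projects onto $[0,G^2]$, and contains a segment of the $v$-axis whose length is proportional to $G^2$. This gives the following consequence.

**Corollary 2.** A convergent calibration that depends only on $v$ is constant. A single function that is a convergent calibration for every $G$ is constant on reachable states.

In particular, the Sadam guarantee cannot hold without an additional hypothesis, whichever nonconstant activation replaces softplus.

**Remark.** Momentum causes this rigidity. At $\beta_1=0$, formula (2) gives $w_t=\beta_2v_{t-1}$. Every function of $w_t$ is then a delayed rule of the kind analyzed by Savarese et al. (2019). For any $\beta_1>0$, only the affine ones remain convergent.

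### 3.2 Sensitivity to sampling

In the next theorem, convergence refers to the stated class of sampling schemes.

**Theorem 3 [Other Sampling Schemes].**

1. Suppose the law of $F_t$ may depend on earlier samples, subject to $E[F_t\mid F_1,\dots,F_{t-1}]=f$. Then a calibration is convergent if and only if it is constant on $\mathcal R$.
2. Suppose sampling is uniform. For almost every $(\beta_1,\beta_2)$, the convergent calibrations that are real-analytic near $\mathcal Q$ span a space of dimension exactly three. A basis is $1,w,w_2$, where $w_2$ is a quadratic form in $(m^2,v)$.

## 4 The Proposed Algorithm

The constant $\lambda$ has a simple meaning. For i.i.d. centered gradients, the stationary momenta satisfy

$$E[mv]=E[g^3]\sum_kp_kq_k,\qquad E[m^3]=E[g^3]\sum_kp_k^3 .$$

The first identity shows why a dependence on $v$ pushes the iterate away from a stationary point when the noise is skewed. The second shows that $m$ measures the same skewness, so that $E[mw]=0$. Subtracting $m^2$ from $v$ to estimate a variance is an older idea (Graves, 2013; Balles and Hennig, 2018). Here the coefficient is chosen to cancel a third moment.

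**Algorithm 1 (Skew-corrected Adam).** The inputs are $x_1$, $\eta$, $\beta_1$, $\beta_2$ and a nonincreasing function $\psi$. Compute $\lambda$ from (2). For $t=1,\dots,T$:

1. Compute $g_t$, and update $m_t$ and $v_t$ as in (1).
2. Set $x_{t+1}=x_t-\eta\,\psi(v_t-\lambda m_t^2)\odot m_t$.

For $(\beta_1,\beta_2)=(0.9,0.999)$ we have $\lambda\approx0.269$. A natural counterpart of Sadam is $\psi(w)=1/\sqrt{\mathrm{softplus}(w)}$, which is smooth and accepts negative arguments.

## 5 Convergence Analysis

**Theorem 4 [Nonconvex].** Let $a$ be a calibration with $a=\psi(w)$ on $\mathcal R$. Suppose that $\psi$ is $C^2$ on $[-\lambda G^2,G^2]$, with $-K_1\le\psi'\le0$ and $|\psi''|\le K_2$. Under Assumption 1, for every constant B-LR $\eta\in(0,1]$,

$$\frac1T\sum_{t=1}^TE\|\nabla f(x_t)\|^2\le C\Big(\frac{\Delta}{\eta T}+\eta+\frac1T+K_2^2(1-\beta_2)^4\Big).$$

The constant $C$ depends only on $\beta_1,L,G,\mu_l,\mu_u,K_1$.

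For comparison, the next bound quantifies the known failure mechanism for functions of $v$ alone. It covers Adam and Sadam. Its noise law is a rescaling of the one near which Heilman and Mohanty (2026) work.

**Proposition 5 [Uncorrected Activations].** Let $a=\psi(v)$ be a calibration, where $\psi$ is $C^1$ with $\psi'<0$ on $(0,G^2]$. Then $\Phi(a)\ge\kappa(1-\beta_2)^2$, with $\kappa>0$ independent of $\beta_2$. Uniform sampling from three losses suffices.

One might hope to raise the exponent past four by adding further corrections. The next theorem rules this out.

**Theorem 6 [Lower Bound].** Fix $\beta_1$, $G$, an interval $I\subset[0,G^2]$ of positive length, and $\gamma,\Lambda>0$. There are $\kappa,\theta_0>0$ such that the following holds when $1-\beta_2<\theta_0$. If, on $[-G,G]\times I$, the update map of a calibration $a$ is $C^3$, is $\Lambda$-Lipschitz and satisfies $|\partial_m\partial_v^2U|\ge\gamma$, then

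$$\Phi(a)\ge\kappa(1-\beta_2)^4 .$$

The hard problem is convex and one-dimensional.

For $a=\psi(v)$ we have $\partial_m\partial_v^2U=\psi''(v)$. The hypothesis therefore holds for every calibration that is $C^3$-close to a smooth nonlinear activation. Since $\lambda\to0$ as $\beta_2\to1$, this includes Algorithm 1.

**Corollary 7 [Sharp Order].** Let $\psi:\mathbb R\to(0,\infty)$ be nonincreasing, $C^3$, and not affine on $[0,G^2]$. For fixed $\beta_1$, Algorithm 1 has floor $\Theta((1-\beta_2)^4)$ as $\beta_2\to1$. Every family of calibrations that tends to $\psi(v)$ in $C^3(\mathcal Q)$ has floor $\Omega((1-\beta_2)^4)$.

## 6 Conclusion

Calibration can make Adam converge with fixed momentum parameters, but under independent sampling it can do so only through an affine function of $v-\lambda m^2$. For a smooth A-LR shaped like $1/\sqrt v$, small smooth corrections reduce the floor to order $(1-\beta_2)^4$ and no further.

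These are worst-case results, and we make no claim about test accuracy. The hard instances in Theorems 1 and 6 use sampling laws that vary periodically. Under uniform sampling, extending Theorem 3 to all continuous calibrations and all parameter pairs remains open.

# Appendix

## A Theoretical Analysis Details

### A.1 Prepared Lemmas

Work in dimension one and write $z_t=(m_t,v_t)$. A *word* is a finite sequence $\mathbf g=(g_1,\dots,g_N)$ of independent random variables, each taking finitely many values in $[-G,G]$. It has *mean $\mu$* if every entry has mean $\mu$, and it is *centered* if $\mu=0$.

Concatenating independent copies of a word in both directions of time gives the *stationary state* $z_t=\pi(g_t,g_{t-1},\dots)$. The *drift* of the word is

$$\operatorname{dr}(\mathbf g)=\frac1N\sum_{t=1}^NE\,U(z_t).$$

This is a periodic analogue of the Adam vector field of Dereich and Jentzen (2024). The recursion forgets its initial state geometrically, and $U$ is uniformly continuous. By the ergodic theorem, time averages of $U(z_t)$ therefore converge almost surely to the drift, also when $z_0=0$.

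**Lemma 8 [Drift Prevents Convergence].**

(a) Suppose a word has mean $\mu$, where $0<|\mu|<G$ and $\mu\operatorname{dr}(\mathbf g)<0$. Then the last assertion of Theorem 1 holds with this $\mu$, and so $\Phi(a)\ge\mu^2/2$.

(b) If a centered word has nonzero drift, the conclusion of (a) holds for some $\mu\neq0$. Suppose also that its stationary $v_t$ stays in an interval $I'$, and that $U$ is $\Lambda$-Lipschitz on the part of $\mathcal Q$ where $\operatorname{dist}(v,I')\le\delta$. Then one may take

$$|\mu|=\min\Big\{\frac{|\operatorname{dr}(\mathbf g)|}{\Lambda(4+8G)},\ \frac{\delta}{4G},\ \frac G2\Big\}.$$

In both parts, a word of length one with rational probabilities gives a problem with uniform sampling.

*Proof.* (a) Let $s=\operatorname{sign}\mu$, and let $H$ be a Huber function with $H'(x)=\max\{-1,\min\{1,Lx/G\}\}$. List the values $y^{(i)}$ taken by the word. Add enough copies of one further value in $[-G,G]$ that the list has average $\mu$. Put $f_i=s\,y^{(i)}H$, so that $f=|\mu|H$ is convex.

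At each step, sample the index using the law of the corresponding entry of the repeated word. Assumption 1 then holds. For a word of length one with rational probabilities, instead list the values with multiplicity and sample uniformly.

On the half-line $sx\ge G/L$ we have $f_i'=y^{(i)}$ and $f'=\mu$. For the states driven by the repeated word, the variable

$$Z=\sup_{N\ge0}\ s\sum_{t\le N}U(z_t)$$

is almost surely finite, since $s\operatorname{dr}(\mathbf g)<0$. Choose $Z_0$ with $P(Z\le Z_0)\ge1/2$, and start at $x_1=s(G/L+Z_0)$. Summation by parts gives $s\sum_{t\le N}\eta_tU(z_t)\le\eta_1Z\le Z$. By induction, the iterates never leave the half-line when $Z\le Z_0$.

(b) Replace each $g_t$ by $(1-|\mu|/G)g_t+\mu$, with $\mu$ of sign opposite to the drift. The new word has mean $\mu$. Each $m_t$ changes by at most $2|\mu|$, and each $v_t$ by at most $4G|\mu|$. For small $|\mu|$, uniform continuity preserves the sign of the drift. Under the Lipschitz hypothesis, the stated $|\mu|$ changes the drift by at most half its size. Now apply (a). ∎

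Define

$$B(m,v)=(bm,cv),\qquad W=\sum_{j\ge0}U\circ B^j .$$

Since $|U|\le\mu_u|m|$, the series converges uniformly. Thus $W$ is continuous, $W(0,v)=0$, and $U=W-W\circ B$. For a finite set $S$ of lags, let $\pi_S$ denote $\pi$ with $y_k=0$ outside $S$.

**Lemma 9 [Functional Equation].** If all centered words have zero drift, then for every finite $S\ni0$,

$$\Big(\prod_{k\in S}\partial_{y_k}^2\Big)(W\circ\pi_S)=0\quad\text{as a distribution on }(-G,G)^S.\tag{3}$$

*Proof.* Append $K$ zeros to a centered word of length $N$. In the stationary regime, the expected sum of $U(z_t)$ over one period is zero, and the period starts from a state in $B^K\mathcal Q$. The $t$-th term is bounded by $\mu_uG\,b^{\max\{t-N,0\}}$. Letting $K\to\infty$, dominated convergence gives

$$\sum_{t=1}^{N-1}E\,U(z_t)+E\,W(z_N)=0\qquad\text{when }z_0=0.\tag{4}$$

Subtract the same identity with $g_N$ replaced by zero. Indexing entries by lag, we obtain

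$$\int W\circ\pi\ \,d\big((P_0-\delta_0)\otimes P_1\otimes\dots\otimes P_{N-1}\big)=0$$

for all finitely supported centered laws $P_k$. By weak approximation, this holds for all centered laws on $[-G,G]$.

For $\varphi\in C_c^\infty(-G,G)$, the signed measure $\varphi''(y)\,dy$ has zero mass and zero first moment. It is a multiple of a difference of two centered laws: add the same atom at $G$ or $-G$ to its positive and negative parts, and normalize.

Take $P_k=\delta_0$ outside $S$ and use multilinearity. This gives $\int (W\circ\pi_S)\prod_{k\in S}\varphi_k''(y_k)\,dy=0$. Products of test functions span a dense subspace of the test functions on the cube, so (3) follows. ∎

**Lemma 10 [Rigidity].** Let $W$ be continuous on $\mathcal Q$, with $W(0,v)=0$, and suppose that (3) holds for every finite $S\ni0$. Then, for some constants $\alpha,\alpha'$,

$$W=\alpha m+\alpha'm\Big(v-\frac{q_0}{p_0^2}m^2\Big)\quad\text{on }\mathcal R.\tag{5}$$

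*Proof.* **Step 1: $W$ is a polynomial on an open set.** Choose an open box $O\subset(-G,G)^2$ that $\pi_{\{0,1\}}$ maps diffeomorphically onto an open set $\Omega$. Then $y_0,y_1$ are coordinates on $\Omega$.

Differentiating twice along the parabola $y\mapsto(p_ky,q_ky^2)$ applies the operator

$$D_k(y)=(p_k\partial_m+2q_ky\,\partial_v)^2+2q_k\partial_v,$$

in which $y$ is a parameter. Expand $D_0(y_0)D_1(y_1)=\sum_{i,j\le2}y_0^iy_1^jQ_{ij}$, where each $Q_{ij}$ has constant coefficients. Let $\mathcal L$ be this sum, regarded as an operator with variable coefficients on $\Omega$. It is $\partial_{y_0}^2\partial_{y_1}^2$ written in the variables $(m,v)$.

For $\varphi\in C_c^\infty(O)$, put

$$\Psi(z)=\int W\big(\pi_{\{0,1\}}(y)+z\big)\,\partial_{y_0}^2\partial_{y_1}^2\varphi(y)\,dy .$$

After a change of variables, this is a convolution of $W$ with a test function. Hence $\Psi$ is smooth near zero. For any monomial $\partial^\nu$ in $\partial_m,\partial_v$, the number $\partial^\nu\Psi(0)$ is the pairing of $(\mathcal L\partial^\nu W)\circ\pi_{\{0,1\}}$ with $\varphi$.

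By (3), $(\prod_{k\in S'}\partial_{y_k}^2)(\Psi\circ\pi_{S'})$ vanishes near zero for every finite $S'\subset\{2,3,\dots\}$. Evaluate at zero, possibly after differentiating once more in some variables. It follows that $\Psi$ is annihilated at zero by every product, over distinct indices $k\ge2$, of operators

$$p_k^2\partial_m^2+2q_k\partial_v\qquad\text{or}\qquad p_k^3\partial_m^3+6p_kq_k\partial_m\partial_v .$$

The ratios $q_k/p_k^2$ are distinct because $c\ne b^2$. Any two indices therefore yield each of $\partial_m^2,\partial_v,\partial_m^3,\partial_m\partial_v$ as a linear combination. Every monomial except $\partial_m$ is a product of these four. Using disjoint pairs of indices for the factors, we get

$$\mathcal L\,\partial^\nu W=0\quad\text{on }\Omega\qquad\text{whenever }\partial^\nu\ne\partial_m .$$

Let $V$ be either $\partial_vW$ or $\partial_m^2W$. Then $\mathcal L$ annihilates $V$ and all its derivatives. If an operator $\sum c_{ij}Q_{ij}$ with smooth coefficients has this property, the product rule shows that $\sum(\partial_mc_{ij})Q_{ij}$ and $\sum(\partial_vc_{ij})Q_{ij}$ have it too. So does $\sum(Xc_{ij})Q_{ij}$, for every smooth vector field $X$.

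Apply this repeatedly with $X=\partial_{y_0}$ and $X=\partial_{y_1}$. Descending induction on $i+j$ gives $Q_{ij}V=0$ for all $i,j$. Now

$$Q_{22}=16q_0^2q_1^2\partial_v^4,\qquad Q_{00}=p_0^2p_1^2\partial_m^4+\partial_vR,$$

where $R$ has constant coefficients. Hence $\partial_v^4V=0$ and $\partial_m^{16}V=0$. It follows that $\partial_v^5W=\partial_m^{18}W=0$, so $W$ equals a polynomial $W_0$ on $\Omega$.

**Step 2: $W=W_0$ on $\mathcal R$.** We use a finite-difference form of Holmgren's unique continuation argument. Fix $n\ge3$ and $S=\{0,\dots,n-1\}$. The polynomial $W_0\circ\pi_S$ satisfies (3) on an open set, and hence everywhere. So $F=(W-W_0)\circ\pi_S$ satisfies (3) too. By mollification, its iterated second differences vanish:

$$\sum_{j\in\{0,1,2\}^n}\Big(\prod_k(-1)^{j_k}\tbinom{2}{j_k}\Big)F\big(y+(j_kh_k)_k\big)=0,\tag{6}$$

whenever all the arguments lie in the open cube.

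Let $X_n$ be the part of the open cube where $d\pi_S$ has rank two. Its complement lies on the line where all $q_ky_k/p_k$ are equal, so $X_n$ is connected. Thus $\Omega_n=\pi_S(X_n)$ is open and connected, and it contains $\Omega$.

Suppose the support of $W-W_0$ in $\Omega_n$ is nonempty. It misses $\Omega$, so it has a boundary point in $\Omega_n$. Take a point outside the support, close to this boundary point, and consider the largest open disc around it that misses the support. The disc lies in $\Omega_n$ and touches the support at some $z\in\Omega_n$. Let $(e_1,e_2)$ be its inward normal at $z$.

Choose $y\in X_n$ with $\pi_S(y)=z$. The fibre through $y$ is a nondegenerate ellipsoid in a hyperplane $\sum p_ky_k=\text{const}$. No coordinate is constant on an open piece of this ellipsoid. After a small move within the fibre, we may therefore assume that

$$p_ke_1+2q_ky_ke_2\ne0\qquad\text{for all }k.$$

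Give $h_k$ the sign of this number, and give all $h_k$ the same small magnitude. Then $\pi_S$ maps every argument in (6), other than $y$ itself, into the open disc. This remains true when $y$ is moved slightly. By (6), $F$ vanishes near $y$. Since $\pi_S$ is open there, $W-W_0$ vanishes near $z$, a contradiction.

So $W=W_0$ on every $\Omega_n$. These sets have dense union in $\mathcal R$.

**Step 3: identifying the polynomial.** Divide $m$ by $p_0$ and $v$ by $q_0$. Equation (3) for $S=\{0\}$ and $S=\{0,k\}$, after rescaling the second variable, says that

$$W_0(x+py,\ x^2+y^2)\quad\text{has no monomial }x^iy^j\text{ with }i\ge2,\ j\ne1,$$

when $p=(b/\sqrt c)^k$. The coefficients are polynomials in $p$, and these are infinitely many distinct values. The statement therefore holds for every $p$.

Taking $p=0$ gives $W_0=A_0(u)+mA_1(u)$, where $u=v-m^2$ and $A_0,A_1$ are polynomials. Taking $p=1$ gives the expression $A_0(-2xy)+(x+y)A_1(-2xy)$, so both polynomials have degree at most one. Finally, $A_0=0$, because $W(0,v)=0$ and $\mathcal R$ contains a segment of the $v$-axis (take $y_0=-by_1$). Undoing the rescaling gives (5). ∎

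### A.2 Proof of Theorem 1

Suppose that all centered words have zero drift. Lemmas 9 and 10 give (5). Since $B\mathcal R\subset\mathcal R$, on $\mathcal R$ we have

$$U=W-W\circ B=\alpha(1-b)m+\alpha'(1-bc)\,m\,(v-\lambda m^2),$$

where we used (2). Points with $m\ne0$ are dense in $\mathcal R$, so $a=\alpha_0-\alpha_1w$ on $\mathcal R$. Positivity at the origin gives $\alpha_0>0$, and monotonicity gives $\alpha_1\ge0$.

Consequently, if statement 3 of the theorem fails, some centered word has nonzero drift. Lemma 8(b) then gives the last assertion of the theorem, and $\Phi(a)>0$. So statement 1 implies statement 3. Theorem 4 with $K_2=0$ shows that 3 implies 2, and 2 plainly implies 1. ∎

### A.3 Proof of Theorem 4

Here $O(\cdot)$ hides only the constants listed in the theorem. Put

$$h_t=\nabla f(x_t),\qquad \xi_t=g_t-h_t,\qquad a_t=\psi(w_t),\qquad \psi'_t=\psi'(v_{t-1}).$$

Let $E_t$ denote expectation given $F_1,\dots,F_{t-1}$. We use

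$$\|m_t\|\le G,\qquad\|\xi_t\|\le2G,\qquad\|x_{t+k}-x_t\|\le k\eta\mu_uG,\qquad\|v_t-v_{t-1}\|_\infty\le\theta G^2 .$$

**Step 1: group the progress by sample.** Smoothness gives

$$\sum_{t\le T}E\langle h_t,a_tm_t\rangle\le\Delta/\eta+O(\eta T).\tag{7}$$

Expanding $m_t$, the left side equals $\sum_{s\le T}\sum_{k\le T-s}p_kE\langle h_{s+k},a_{s+k}g_s\rangle$. Continue the algorithm past time $T$. Extending the inner sum to all $k\ge0$ costs $O(1)$ in total. Replacing $h_{s+k}$ by $h_s$ costs $O(\eta T)$. Splitting $g_s=h_s+\xi_s$, we obtain

$$\mu_l\sum_{s\le T}E\|h_s\|^2+\sum_{s\le T}\mathcal E_s\le\frac\Delta\eta+O(1+\eta T),\qquad \mathcal E_s=\sum_{k\ge0}p_kE\langle h_s,\xi_sa_{s+k}\rangle.\tag{8}$$

**Step 2: cancel the third moment.** By (2), $\|w_{s+k}-v_{s-1}\|_\infty=O((k+1)\theta)$. Let $\tilde m,\tilde v,\tilde w$ be the values at time $s+k$ obtained by evaluating the gradients of $F_s,\dots,F_{s+k}$ all at $x_s$. Then $\|\tilde w-w_{s+k}\|_\infty=O(k\eta)$. Taylor's theorem gives, in the maximum norm,

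$$a_{s+k}=\psi(v_{s-1})+\psi_s'\,(\tilde w-v_{s-1})+O\big(k\eta+K_2(k+1)^2\theta^2\big).$$

Under $E_s$, these frozen gradients are independent with mean $h_s$. Thus $\tilde m-p_k\xi_s$ and $\tilde v-q_kg_s^2$ are independent of $\xi_s$, and the first has mean $h_s+b^{k+1}(m_{s-1}-h_s)$. With $\sigma_s^2=E_s\xi_s^2$, direct expansion gives

$$E_s[\xi_s\tilde w]=(q_k-\lambda p_k^2)E_s\xi_s^3+2(q_k-\lambda p_k)\sigma_s^2h_s-2\lambda p_kb^{k+1}\sigma_s^2(m_{s-1}-h_s).$$

Multiply by $p_k$ and sum over $k$. The first term vanishes by the definition of $\lambda$. The coefficient of $\sigma_s^2h_s$ in the second term becomes $2\lambda\sum_k(p_k^3-p_k^2)\le0$. Since $\psi_s'\le0$, that term contributes a nonnegative amount to $\mathcal E_s$.

An error vector $e$ contributes at most $2G\|h_s\|\|e\|_\infty$ in absolute value. Hence, with $Y_s=\psi_s'\sigma_s^2h_s$,

$$\mathcal E_s\ge-O\big(\theta\,|E\langle Y_s,m_{s-1}-h_s\rangle|+\eta+K_2\theta^2E\|h_s\|\big).\tag{9}$$

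**Step 3: remove the old momentum.** By independence, $\sigma_s^2=\Sigma_s(x_s)$, where

$$\Sigma_s(x)=E\big(\nabla F_s(x)-\nabla f(x)\big)^2$$

is a deterministic function. In the maximum norm it is bounded by $G^2$ and is $8GL$-Lipschitz. Also, in the Euclidean norm,

$$m_{s-1}-h_s=\sum_{r<s}p_{s-1-r}\,\xi_r+O(\eta+b^s).$$

For $r<s$, the vector $Y_{s,r}=\psi_r'\Sigma_s(x_r)h_r$ is determined before $F_r$ is drawn. Therefore $E\langle Y_{s,r},\xi_r\rangle=0$. Moreover,

$$Y_s-Y_{s,r}=(\psi_s'-\psi_r')\Sigma_s(x_s)h_s+\psi_r'\big(\Sigma_s(x_s)h_s-\Sigma_s(x_r)h_r\big)$$

has norm $O\big((s-r)(K_2\theta\|h_s\|+\eta)\big)$. Summing with the weights $p_{s-1-r}$ gives

$$|E\langle Y_s,m_{s-1}-h_s\rangle|=O\big(\eta+b^s+K_2\theta E\|h_s\|\big).$$

Substituting into (9) and then (8),

$$\mu_l\sum_{s\le T}E\|h_s\|^2\le\frac\Delta\eta+O\Big(1+\eta T+K_2\theta^2\sum_{s\le T}E\|h_s\|\Big).$$

By Young's inequality, the last term is at most $\frac{\mu_l}2\sum_sE\|h_s\|^2+O(TK_2^2\theta^4)$. Rearrange and divide by $T$. ∎

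### A.4 Proofs of the Lower Bounds

**Proof of Proposition 5.** Use the centered word of length one that equals $G$ with probability $1/3$ and $-G/2$ otherwise. Its stationary $v$ lies in $I'=[G^2/4,G^2]$. Let $\gamma=\min_{I'}|\psi'|$. Conditioning on all entries except the one at lag $k$ gives

$$E[y_k\psi(v)]\le-\frac G3\cdot\gamma q_k\cdot\frac{3G^2}4 .$$

The drift is therefore at most $-\frac14\gamma G^3\sum_kp_kq_k\le-\frac14\gamma G^3(1-b)\theta$. Apply Lemma 8(b) with $\delta=G^2/8$. ∎

**Proof of Theorem 6.** We construct centered noise whose effect on $(m,v)$ is symmetric under $m\mapsto-m$, except for a second difference in $v$.

**Step 1: a burst of eight gradients.** Let $r=c/b^2$. For small $\theta$, it lies in $[(1+b^{-2})/2,\ b^{-2}]$. Write the gradient at lag $k\in\{0,\dots,7\}$ as $s\,b^{-k}Y_k$, where $s>0$ is a scale. At $j$ steps after its end, the burst contributes $(p_jsM,\ q_js^2V)$ to the state, where

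$$M=\sum_kY_k,\qquad V=\sum_kr^kY_k^2 .$$

Draw a type $\tau$ from the following table. Given the type, all entries are independent and centered. The symbol $\pm$ denotes a fair sign.

| $\tau$ | probability | $Y_0$ | $Y_1$ | $d_\tau$ |
|---|---|---|---|---|
| 1 | $3/8$ | $2$ with probability $1/3$, otherwise $-1$ | $\pm1$ | $5$ |
| 2 | $1/4$ | $-3$ with probability $1/4$, otherwise $1$ | $0$ | $r$ |
| 3 | $3/8$ | $2$ with probability $1/3$, otherwise $-1$ | $0$ | $2+r$ |

For $i=1,2,3$, put $\zeta_i^2=d_i/(r^{2i+1}-r^{2i})$. Set $(Y_{2i},Y_{2i+1})=(0,\pm\zeta_i)$ if $\tau=i$, and $(\pm\zeta_i,0)$ otherwise. A scale $s$ depending only on $b$ and $G$ keeps all gradients in $[-G,G]$.

These six entries add to $M$ a symmetric variable $M''$ that is independent of $(\tau,Y_0,Y_1)$. They add to $V$ the amount $d_\tau$ plus a constant. Thus $M=M'+M''$ and $V=V'+\text{const}$, where

$$M'=Y_0+Y_1,\qquad V'=Y_0^2+rY_1^2+d_\tau-r .$$

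The law of $(M',V')$ is as follows.

| $(M',V')$ | $(3,9)$ | $(-3,9)$ | $(2,6)$ | $(-2,6)$ | $(0,6)$ | $(1,9)$ | $(1,1)$ | $(-1,3)$ |
|---|---|---|---|---|---|---|---|---|
| $16\times$ probability | 1 | 1 | 2 | 2 | 2 | 1 | 3 | 4 |

For a $C^3$ function $\phi$, put $\chi(V)=\phi(1,V)-\phi(-1,V)$. The first five atoms are symmetric in $M'$, so

$$E\phi(M',V')-E\phi(-M',V')=\frac{\chi(9)-4\chi(3)+3\chi(1)}{16}=3\,\partial_M\partial_V^2\phi(\omega)\tag{10}$$

for some $\omega\in[-1,1]\times[1,9]$. The last equality is the mean value theorem, since the numerator is $48$ times the second divided difference of $\chi$ at $1,3,9$.

**Step 2: hold $v$ inside $I$.** Let $\rho^2$ be the midpoint of $I$. A *block* consists of $J$ independent entries $\pm\rho$, followed by a burst. Concatenate independent blocks in both directions of time. The burst entries have total weight at most $8\theta/(1-c^{J+8})$ in $v_t$. Therefore

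$$|v_t-\rho^2|\le\frac{8\theta G^2}{1-c^{J+8}}\longrightarrow\frac{8G^2}{J+8}\qquad(\theta\to0).$$

Choose $J$, and then $\theta_0$, so that $v_t$ always lies in the middle half of $I$.

**Step 3: compare with the mirror image.** Fix $t$. Given the types, all entries except the final entry of each burst are symmetric. Negating all bursts completed by time $t$ therefore produces the law of $(-m_t,v_t)$.

Negate these bursts one at a time, as in Lindeberg's replacement method. The resulting telescoping series converges by continuity of $U$. Consider the burst that ended at time $t-j$. Condition on all entries outside it and on its $M''$, and apply (10). The change in the expectation of $U$ is $3p_jq_j^2s^5$ times a value of $\partial_m\partial_v^2U$.

That value is taken in the strip $[-G,G]\times I$. Indeed, the corners of $[-1,1]\times[1,9]$ correspond to possible states before or after the negation, and the strip is convex. On the strip, the derivative has a fixed sign and magnitude at least $\gamma$. So all terms have the same sign, for every $t$.

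Keep only the term $j=0$, which occurs once per block. The drifts of the block process and of its negative then differ by at least

$$\frac{3\gamma(1-b)s^5}{J+8}\,\theta^2=:4\kappa'\theta^2 .$$

One of the two processes has drift of magnitude at least $2\kappa'\theta^2$.

**Step 4: fix the types.** Take $N$ blocks of that process. Conditionally on their types, they form a centered word. The initial state is forgotten geometrically, so the drift of this word differs from its expected average update from the zero state by $o(1)$ as $N\to\infty$, uniformly in the types.

Averaged over the types, that expected average update tends to the drift of the block process. Hence some fixed choice of types gives a centered word with $|\operatorname{dr}|\ge\kappa'\theta^2$. Its stationary $v_t$ stays in the middle half of $I$. Lemma 8(b), with $\delta=|I|/8$, gives $\Phi(a)\ge\kappa\theta^4$. ∎

### A.5 Proof of Theorem 3

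**History-dependent sampling.** For constant $a$, conditional unbiasedness gives $\mathcal E_s=0$ in (8), so $a$ is convergent.

Conversely, a convergent $a$ is also convergent under independent sampling, so (5) holds. Lemma 8 and the derivation of (4) apply unchanged to words whose entries have the prescribed mean conditionally on earlier entries.

Take $g_1=\pm G$ and $g_2=\pm G\,\mathbf 1\{g_1>0\}$, with independent signs. Then $EU(z_1)=0$. The only monomial of $W(z_2)$ with nonzero mean is $g_1g_2^2$, and its coefficient is $-2\alpha'p_1q_0$. Equation (4) forces $\alpha'=0$, so $a$ is constant on $\mathcal R$.

**Uniform sampling: necessity.** By Lemma 8(b), the stationary mean of $U$ vanishes for every centered law that is uniform on finitely many points.

Give $m$ degree one and $v$ degree two, and expand $U$ at the origin into homogeneous parts

$$U_n=\sum_{0\le i<n/2}u_i\,m^{n-2i}v^i .$$

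Scaling the law towards zero shows that each $U_n$ has zero stationary mean.

For a partition $\sigma=(\sigma_1\ge\sigma_2\ge\cdots)$ of $n$, let $\ell_\sigma(U_n)$ be the sum of the coefficients in $U_n\circ\pi$ of all monomials whose nonzero exponents form $\sigma$. For an i.i.d. law with moments $\nu_j$,

$$E\,U_n=\sum_\sigma\ell_\sigma(U_n)\prod_i\nu_{\sigma_i}.\tag{11}$$

At $n$ distinct points, the first $n$ power sums are local coordinates. Hence the moments $(\nu_2,\dots,\nu_n)$ of our centered laws fill an open set. It follows that

$$\ell_\sigma(U_n)=0\quad\text{for every }\sigma\text{ with no part equal to }1.\tag{12}$$

This is a linear system in the $u_i$, with coefficients analytic in $(b,c)\in(0,1)^2$. Its rank is maximal outside a null set. We may thus bound the generic rank from below along the curve $c=b^3$, as $b\to0$.

Divide $m$ by $p_0$ and $v$ by $q_0$, and put $Y_k=b^ky_k$. Then $m=\sum Y_k$ and $v=\sum b^kY_k^2$. The coefficient of $\prod y_k^{e_k}$ is $b^{\sum ke_k}$ times that of $\prod Y_k^{e_k}$, and the latter coefficients are uniformly bounded. Among monomials of shape $\sigma$, the exponent $\sum ke_k$ has its unique minimum at $e=(\sigma_1,\sigma_2,\dots)$.

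After division by this power of $b$, $\ell_\sigma(U_n)$ therefore tends to a positive multiple of the coefficient of $x^{\sigma_1}$ in $U_n(1+x,x^2)$. Write $(j)_k$ for the falling factorial, and put $\tilde u_i=u_i/(n)_{2i}$. The limiting equations are

$$\mathsf E_j:\qquad\sum_{0\le i<n/2}(j)_{2i}\,\tilde u_i=0,$$

where $j$ runs over the largest parts of partitions of $n$ without ones. The equation $\mathsf E_j$ involves only indices $i\le j/2$, with positive coefficients.

- For odd $n\ge7$, the equations $\mathsf E_3,\mathsf E_4,\mathsf E_5$ occur. Their rows $(1,6,0)$, $(1,12,24)$ and $(1,20,120)$ have determinant $384$. Then $\mathsf E_7,\mathsf E_9,\dots,\mathsf E_n$ force the remaining unknowns to vanish.
- For even $n\ge6$, the equations $\mathsf E_2,\mathsf E_3$ give $\tilde u_0=\tilde u_1=0$. Then $\mathsf E_4,\mathsf E_6,\dots,\mathsf E_{n-2}$ eliminate the rest.
- For $n=2$, the equation $\mathsf E_2$ forces $U_n=0$. For $n=4$, the equations $\mathsf E_2,\mathsf E_4$ do.
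- For $n=1,3,5$, system (12) has respectively $0,1,2$ equations in $1,2,3$ unknowns, and their limits are independent.

Outside a countable union of null sets, the solutions are therefore spanned by $m$, $mw$ and one polynomial $mw_2$ of degree five. By analyticity, $a\in\operatorname{span}\{1,w,w_2\}$ on $\mathcal Q$.

**Uniform sampling: sufficiency.** For small $\delta>0$, the calibrations $1$ and $1-\delta w$ are convergent by Theorem 1. It remains to treat $a=1-\delta w+\delta^2w_2$, which is also a calibration for small $\delta$.

By (11) and (12), every i.i.d. law on $[-G,G]$ satisfies $EU=\nu_1(1+O(\delta))$, uniformly in the law. Thus $\nu_1EU\ge\nu_1^2/2$ for small $\delta$.

Fix a problem, and let constants depend on it. Put $\eta=1/\sqrt T$ and $\ell=\lceil\log^2T\rceil$. For $t>\ell$, compare $(m_t,v_t)$ with the state formed from the gradients of $F_t,\dots,F_{t-\ell}$, preceded by infinitely many fresh independent samples, all evaluated at $x_{t-\ell}$. The two states differ by $O(\ell\eta+\max\{b,c\}^\ell)=O(\ell\eta)$.

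Given $x_{t-\ell}$, each coordinate of the second state is stationary for an i.i.d. law whose mean is that coordinate of $\nabla f(x_{t-\ell})$. Consequently,

$$E\langle\nabla f(x_t),U(m_t,v_t)\rangle\ge\tfrac12E\|\nabla f(x_t)\|^2-O(\ell\eta).$$

The descent inequality (7) holds for every calibration. It now gives $\frac1T\sum_{t\le T}E\|\nabla f(x_t)\|^2=O(\log^2T/\sqrt T)$, so $a$ is convergent. ∎
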